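\documentclass[prl,onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\begin{document}
\title{Driven Integrate-and-Fire Neurons as Discrete Markov Processes:\\
Exact Rates at Any Noise Strength and Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An exact discrete-state description of driven neurons is constructed
that needs neither rare firing nor slow driving. It applies to
one-dimensional integrate-and-fire models with additive white noise,
smooth time-periodic drift and reset, and a confinement condition which
the leaky, quadratic and exponential models satisfy. The spike train has
the same law as that of a jump process which runs through an infinite
sequence of states, one for each Floquet mode, and may skip any of them.
The rates are positive, periodic, independent of the time of the last
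spike, and given by determinants of Floquet modes. Keeping $N$ states
changes the firing time by $O(N^{-1/2})$ in the mean. The result extends
the decomposition of passage times due to Karlin and McGregor, Keilson,
and Kent to time-dependent coefficients.
\end{abstract}
\maketitle

Noisy neurons are modeled in two ways. In one, the membrane potential
diffuses until it meets a threshold~\cite{Tuckwell}. In the other, the
cell jumps between discrete states at rates that follow the stimulus.
The first picture is closer to the physiology, while the second gives the
firing statistics by quadratures. How far the second can replace the
first under a time-dependent stimulus is a basic question for neural
coding, and for driven escape problems in general~\cite{SR}.

We consider the integrate-and-fire dynamics
\begin{equation}\label{eq:model}
  \dot x(t)=F(x,t)+\sqrt{2D}\,\xi(t),\qquad x<a,
\end{equation}
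with Gaussian white noise $\xi$ and $D>0$. After a spike at time $s$ the
potential is reset to $r(s)<a$. The next spike occurs at the first
passage time $T$ to the threshold $a$, whose density we call $g(t|s)$.
Throughout, $F$ is smooth on $(-\infty,a]\times\mathbb R$, $r$ is smooth,
and both have period $P$ in time. We assume confinement in the form
\begin{equation}\label{eq:conf}
  F\ge -kx-b,\qquad
  \partial_tF+F\partial_xF+D\partial_x^2F\le k^2x+b
  \qquad(x\le a)
\end{equation}
for some constants $k>0$ and $b$. The leaky integrate-and-fire (LIF)
model, $F=-\lambda x+\mu+f(t)$ with $\lambda>0$, satisfies
(\ref{eq:conf}) with $k=\lambda$ for every smooth periodic stimulus $f$,
below or above threshold. So do the exponential model, which adds a term
proportional to $e^{x/\Delta}$ with $\Delta>0$, and the quadratic model
$F=x^2+f(t)$~\cite{nonlinear}.

Schindler, Talkner and H\"anggi~\cite{STH} replaced the driven LIF model
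by a single discrete state with an escape rate $\kappa(t)$, so that
\begin{equation}\label{eq:onestate}
  g(t|s)\approx\kappa(t)\exp\Bigl(-\int_s^t\kappa(t')\,dt'\Bigr).
\end{equation}
They found excellent agreement with simulations for high barriers and
slow driving, and systematic deviations when either condition fails.
Rate descriptions have been developed for slow modulation~\cite{TL} and
for weak noise at finite frequency~\cite{weak,Kim}, but they still rest
on a separation of time scales. In the Floquet scheme of Kim
\textit{et al.}~\cite{Kim} the positivity of the rates is expected
rather than proved. Escape-noise models~\cite{escape} and Markov chains
on a spatial grid~\cite{LB} are approximations as well. The
age-structured model of Dumont, Henry and Tarniceriu~\cite{DHT} is exact,
but its hazard depends on both $s$ and $t$ and is defined through the
solution of the first-passage problem.

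Exact results of another kind are known without driving. The time a
birth-and-death chain takes to pass from one end to the other is a sum
of independent exponential times~\cite{Keilson}. Kent~\cite{Kent} found
the corresponding decomposition for diffusions, where an interior
starting point gives each summand an atom at zero. Probabilistic
constructions for chains are due to Diaconis and Miclo and to
Fill~\cite{DMF}. These arguments use Laplace transforms or the spectrum
of a fixed generator, and we know of no counterpart for time-dependent
coefficients. Our objective is to provide one. It shows that the form
(\ref{eq:onestate}) is the first stage of an exact description.

A \textit{cascade} is specified by rates $\kappa_n(t)>0$ and skipping
probabilities $q_n(t)$, $n=1,2,\dots$. The stages are visited in this
order. A stage reached at time $t$ is skipped with probability $q_n(t)$.
Otherwise it is occupied and then left at the rate $\kappa_n$. The
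completion times $s=T_0\le T_1\le\cdots$ thus form a Markov chain whose
$n$th step has the kernel
\begin{equation}\label{eq:stage}
  S_n(s,dt)=q_n(s)\,\delta_s(dt)+\bigl[1-q_n(s)\bigr]\,\kappa_n(t)
  \exp\Bigl(-\int_s^t\kappa_n\Bigr)\,1_{t>s}\,dt .
\end{equation}
The cascade fires at $T_\infty=\lim T_n$ and then starts again.

\medskip\noindent
\textbf{Theorem.} \textit{Let $F$ and $r<a$ be smooth and $P$-periodic,
let $D>0$, and assume (\ref{eq:conf}). Then Eq.~(\ref{eq:rates}) below
defines continuous $P$-periodic functions $\kappa_n>0$ and $0<q_n<1$
with the following properties.}

(a) \textit{For every reset time $s$, $T_\infty$ has the law of $T$.
Hence the neuron and the cascade produce spike trains with the same law.}

(b) \textit{The period averages of $\kappa_n$ and $\kappa_n/q_n$ are the
$n$th Floquet decay exponents $\Lambda_n^a$ and $\Lambda_n^r$ of the
diffusion absorbed at $a$ and at $r(t)$, respectively.}

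(c) \textit{There are $c,C>0$, depending only on the model, such that
for all $s$, $N\ge1$ and $\tau\ge0$}
\begin{equation}\label{eq:trunc}
  \Prob(T_\infty-T_N>\tau)\le\exp\bigl(C\sqrt N-cN\tau\bigr).
\end{equation}
\textit{In particular $\E(T_\infty-T_N)=O(N^{-1/2})$. If the cascade
fires and restarts at $T_N$, each of its stationary interspike interval
laws is within $O(N^{-1/2})$ of that of the neuron, in the bounded
Lipschitz distance.}

(d) \textit{For the LIF model with $f(t)=f_0(t/P)$ and $r(t)=r_0(t/P)$,
let $\lambda_n^a(t)$ and $\lambda_n^r(t)$ be the decay rates of the two
absorbing problems frozen at time $t$. For fixed $n$ and $P\to\infty$,
$\kappa_n-\lambda_n^a\to0$ and $q_n-\lambda_n^a/\lambda_n^r\to0$
uniformly in $t$.}
\medskip

In terms of a master equation, (a) says that
$\Prob(T>t)=\sum_np_n(t)$, where
\begin{equation}\label{eq:master}
  \dot p_n=-\kappa_np_n+(1-q_n)\sum_{m<n}q_{m+1}\cdots q_{n-1}\,
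  \kappa_m\,p_m,\qquad
  p_n(s)=\bigl[q_1\cdots q_{n-1}(1-q_n)\bigr](s).
\end{equation}
The reset time enters only through the initial condition.

The proof splits off one stage at a time. What remains after $n$ stages
is the passage time of a particle that must stay above $n$ non-colliding
copies of itself. This gives the positivity of all parameters. A
comparison with an undriven neuron then shows that, for large $n$, the
copies push the particle to the threshold almost at once. We rescale $x$
so that $2D=1$, which preserves (\ref{eq:conf}). Standard parabolic
regularity and Hopf's boundary lemma~\cite{Friedman} are used freely.

\textit{Floquet modes}.---The first inequality in (\ref{eq:conf})
excludes an escape to $-\infty$. Put
\begin{equation}
  \Phi(x,t)=\int_a^xF(y,t)\,dy,\qquad
  V=\tfrac12F^2+\tfrac12\partial_xF+\partial_t\Phi .
\end{equation}
The second inequality reads $\partial_xV\le k^2x+b$. Integrating both
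from $x$ to $a$ gives $\Phi\le C-kx^2/4$ and $V\ge k^2x^2/4-C$. Let the
absorbing level $\ell$ be either $a$ or $r(t)$. By Girsanov's formula the
transition density below $\ell$ is
\begin{equation}\label{eq:FK}
  \rho^\ell(y,t|x,s)=e^{-\Phi(x,s)}\,K^\ell_{s,t}(x,y)\,e^{\Phi(y,t)},
\end{equation}
where $K^\ell_{s,t}$ is the Wiener integral of $\exp(-\int_s^tV)$ over
the paths from $x$ to $y$ that stay below $\ell$. It is dominated by a
multiple of a harmonic oscillator kernel. So it is Hilbert--Schmidt, and
$K^\ell_{s,t}(x,\cdot)\in L^2$ for each $x$. We measure functions $u$ by
the $L^2$ norm of $ue^{\Phi}$ and densities $\rho$ by that of
$\rho e^{-\Phi}$. Bounded functions have finite norm.

By the Karlin--McGregor formula~\cite{KM}, whose proof does not use time
homogeneity, $\det K^\ell_{s,t}(x_i,y_j)$ is the corresponding Wiener
integral over $n$ non-colliding paths. It is therefore strictly positive
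for ordered $x$ and $y$ below $\ell$. This determinant is the kernel of
the $n$th exterior power of $K^\ell_{s,t}$.

We now follow the classical argument of Gantmacher and Krein~\cite{GK}.
Jentzsch's theorem~\cite{Schaefer} states that a compact operator on
$L^2$ with a strictly positive kernel has a positive, algebraically
simple eigenvalue that exceeds all others in modulus, with positive left
and right eigenfunctions. Order the eigenvalues $\nu_j$ of
$K^\ell_{s,s+P}$ by decreasing modulus, counting algebraic multiplicity.
The eigenvalues of the $n$th exterior power are the products of $n$ of
them with distinct indices. Hence
$\nu_1\cdots\nu_n>|\nu_1\cdots\nu_{n-1}\nu_{n+1}|$ for all $n$. It
follows that $\nu_j=e^{-\Lambda_j^\ell P}$ with real
$\Lambda_1^\ell<\Lambda_2^\ell<\cdots$. The leading density loses mass by
absorption, so $\Lambda_1^\ell>0$, and $T$ is almost surely finite.

We need the backward modes $u_j$ for the level $a$ and the forward modes
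$\rho_j$ for the level $r$. They solve the backward equation and the
Fokker--Planck equation, respectively, for all times. They vanish at
their absorbing level and obey
\begin{equation}\label{eq:floquet}
  u_j(x,t+P)=e^{\Lambda_j^aP}u_j(x,t),\qquad
  \rho_j(x,t+P)=e^{-\Lambda_j^rP}\rho_j(x,t).
\end{equation}
Their determinants give the leading eigenfunctions of the exterior
powers. Choosing the signs of the modes successively, we have for
$y_1<\dots<y_n$
\begin{equation}\label{eq:dets}
  U_n(y,t)=\det u_j(y_i,t)>0\quad(y_n<a),\qquad
  R_n(y,t)=\det\rho_j(y_i,t)>0\quad(y_n<r(t)).
\end{equation}
We set $U_0=R_0=1$. We also record that the $n$th exterior power of
$K^\ell_{s,s+mP}$, multiplied by
$\exp[mP(\Lambda^\ell_1+\dots+\Lambda^\ell_n)]$, converges in norm as
$m\to\infty$ to its leading spectral projection. That projection has
rank one and a positive kernel.

For bounded continuous $w$ let $\varphi_w(x,s)=\E_{x,s}\,w(T)$. Start
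independent copies $Y_1,\dots,Y_{n+1}$ of (\ref{eq:model}) at time $s$
from $y_1<\dots<y_{n+1}<a$. Write $Y=(Y_1,\dots,Y_n)$, and let $T$ be the
passage time of the top copy $Y_{n+1}$. We claim that
\begin{equation}\label{eq:key}
  \det\bigl(u_1(y_i,s),\dots,u_n(y_i,s),\varphi_w(y_i,s)\bigr)_{i\le n+1}
  =\E\bigl[w(T)\,U_n(Y(T),T);\ \text{no collision up to }T\bigr].
\end{equation}
To see this, evaluate each row of the determinant along its own copy,
stopped at the threshold. The rows are independent martingales, so the
determinant is a martingale. Stop it at the first collision, at $T$, or
at time $s+mP$, whichever comes first. At a collision it vanishes. At $T$
its last row is $(0,\dots,0,w(T))$, which gives the integrand in
(\ref{eq:key}). At time $s+mP$ the determinant has norm
$O(e^{mP(\Lambda^a_1+\dots+\Lambda^a_n)})$, by (\ref{eq:floquet}). The
propagator of $n+1$ non-colliding copies has norm
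$O(e^{-mP(\Lambda^a_1+\dots+\Lambda^a_{n+1})})$. Applying the
Cauchy--Schwarz inequality to the kernel of the first period, we see that
the third case contributes $O(e^{-mP\Lambda^a_{n+1}})$. Letting
$m\to\infty$ proves (\ref{eq:key}) for $w\ge0$ by monotone convergence,
and then for all $w$ by linearity.

\textit{Time-dependent rates}.---Let $\varphi$ be one of the $u_j$ or a
function $\varphi_w$; the constant $1$ is of the latter type. Write
$\langle\rho_i,\varphi\rangle=\int_{-\infty}^{r(t)}\rho_i\varphi\,dx$, and
let $j_i(t)=-\frac12\partial_x\rho_i(r(t),t)$ be the flux of $\rho_i$
through the reset level. The strong Markov property at the first passage
to $r$ gives
$\langle\rho_i,\varphi\rangle(s)=\langle\rho_i,\varphi\rangle(t)
+\int_s^tj_i(t')\,\varphi(r(t'),t')\,dt'$, that is,
\begin{equation}\label{eq:rankone}
  \frac{d}{dt}\langle\rho_i,\varphi\rangle=-j_i(t)\,\varphi(r(t),t).
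\end{equation}
Any matrix of such overlaps thus has a derivative of rank at most one.

With the row index $i$ running from $1$ to $n$, define the following
functions of time:
\begin{gather}
  A_n[\varphi]=\det\bigl(\langle\rho_i,u_1\rangle,\dots,
  \langle\rho_i,u_{n-1}\rangle,\langle\rho_i,\varphi\rangle\bigr),\qquad
  J_n=\det\bigl(\langle\rho_i,u_1\rangle,\dots,
  \langle\rho_i,u_{n-1}\rangle,j_i\bigr),\nonumber\\
  B_n[\varphi]=\det\begin{pmatrix}
  \langle\rho_i,u_1\rangle&\cdots&\langle\rho_i,u_n\rangle&
  \langle\rho_i,\varphi\rangle\\
  u_1(r(t),t)&\cdots&u_n(r(t),t)&\varphi(r(t),t)\end{pmatrix}.
\end{gather}
The last determinant has $n+1$ rows, and
$B_0[\varphi]=\varphi(r(t),t)$. We abbreviate
\begin{equation}
  A_n=A_n[1],\qquad B_n=B_n[1],\qquad
  \Delta_n=A_n[u_n],\qquad\Delta_0=1 .
\end{equation}
Removing modes by determinants is in the spirit of the Darboux--Crum
transformation~\cite{Crum}. Here the determinants pair two different
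absorbing problems.

All the signs we need follow from the Cauchy--Binet formula. It expresses
$A_n[\varphi]$ as the integral over $y_1<\dots<y_n<r(t)$ of $R_n$ times
the determinant of $u_1,\dots,u_{n-1},\varphi$ at the points $y_i$. For
$B_n[\varphi]$ the second factor is the determinant of
$u_1,\dots,u_n,\varphi$ at $y_1,\dots,y_n,r(t)$. By (\ref{eq:dets}) and
(\ref{eq:key}), the functions $\Delta_n$, $A_n$, $B_n$ and $B_{n-1}[u_n]$
are strictly positive, and $A_n[\varphi_w]$ and $B_n[\varphi_w]$ are
nonnegative for $w\ge0$. In the same way,
\begin{equation}
  J_n=-\frac12\int_{y_1<\dots<y_{n-1}<r(t)}U_{n-1}(y,t)\,
  \partial_{y_n}R_n(y,y_n,t)\big|_{y_n=r(t)}\,dy>0 .
\end{equation}
The inequality is Hopf's lemma, since $R_n$ is a positive solution of the
$n$-particle Fokker--Planck equation that vanishes on the face
$y_n=r(t)$.

Two identities connect these determinants:
\begin{align}
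  \Delta_n\,B_{n-1}[\varphi]&=\Delta_{n-1}\,B_n[\varphi]
  +B_{n-1}[u_n]\,A_n[\varphi],\label{eq:syl1}\\
  \Delta_{n-1}\,\frac{d}{dt}A_n[\varphi]&=\dot\Delta_{n-1}\,A_n[\varphi]
  -J_n\,B_{n-1}[\varphi].\label{eq:syl2}
\end{align}
The first is Sylvester's identity for the matrix of $B_n[\varphi]$. Indeed,
the Schur complement of its leading block of size $n-1$ has the rows
$(\Delta_n,A_n[\varphi])/\Delta_{n-1}$ and
$(B_{n-1}[u_n],B_{n-1}[\varphi])/\Delta_{n-1}$. For the second, note that
if a matrix $M$ satisfies $\dot M=-jv^{\mathsf T}$, then
\begin{equation}\label{eq:border}
  \frac{d}{dt}\det M=-v^{\mathsf T}\operatorname{adj}(M)\,j
  =\det\begin{pmatrix}M&j\\ v^{\mathsf T}&0\end{pmatrix}.
\end{equation}
By (\ref{eq:rankone}) this applies to the matrices of $A_n[\varphi]$ and
$\Delta_{n-1}$. In the bordered matrix for $A_n[\varphi]$, the same Schur
complement has the rows $(A_n[\varphi],J_n)/\Delta_{n-1}$ and
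$(B_{n-1}[\varphi],\dot\Delta_{n-1})/\Delta_{n-1}$. This gives
(\ref{eq:syl2}).

We define the parameters of the cascade by
\begin{equation}\label{eq:rates}
  \kappa_n=\frac{J_nB_n}{\Delta_nA_n},\qquad
  q_n=\frac{\Delta_{n-1}B_n}{\Delta_nB_{n-1}} .
\end{equation}
Both are continuous and positive, and (\ref{eq:syl1}) with $\varphi=1$
shows that $q_n<1$. They do not change when the modes are multiplied by
constants, so they are periodic by (\ref{eq:floquet}).

Put $H=A_n[\varphi]/A_n$ and $\Gamma_m=B_m[\varphi]/B_m$. Combining each
of (\ref{eq:syl1}) and (\ref{eq:syl2}) with its special case $\varphi=1$,
we obtain
\begin{equation}\label{eq:recursion}
  \Gamma_{n-1}=q_n\Gamma_n+(1-q_n)H,\qquad
  \dot H=\frac{\kappa_n}{q_n}\,(H-\Gamma_{n-1})=\kappa_n\,(H-\Gamma_n).
\end{equation}
For $\varphi=u_n$ we have $H=\Delta_n/A_n$ and $\Gamma_n=0$. This and
(\ref{eq:syl2}) with $\varphi=1$ yield
\begin{equation}\label{eq:logder}
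  \kappa_n=\frac{d}{dt}\ln\frac{\Delta_n}{A_n},\qquad
  \frac{\kappa_n}{q_n}=\frac{d}{dt}\ln\frac{\Delta_{n-1}}{A_n}.
\end{equation}
Over one period the two ratios grow by the factors $e^{\Lambda^a_nP}$ and
$e^{\Lambda^r_nP}$. This proves (b).

\textit{Firing time distributions}.---Now take $\varphi=\varphi_w$. By
(\ref{eq:key}), $\Gamma_n(s)=\int G_n(s,dt)\,w(t)$, where $G_n(s,\cdot)$
is the probability measure on $(s,\infty)$ given by
\begin{equation}\label{eq:Gn}
  G_n(s,dt)=\frac1{B_n(s)}\int_{y_1<\dots<y_n<r(s)}R_n(y,s)\;
  \E\bigl[U_n(Y(T),T);\ T\in dt,\ \text{no collision up to }T\bigr]\,dy .
\end{equation}
Here the lower copies start from $y$ and the top copy from $r(s)$. In
particular $G_0(s,dt)=g(t|s)\,dt$.

By positivity, $|H|\le\sup|w|$. Since $\kappa_n$ is positive and
periodic, the differential equation in (\ref{eq:recursion}) has only one
bounded solution, namely
\begin{equation}
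  H(s)=\int_s^\infty\kappa_n(t)\exp\Bigl(-\int_s^t\kappa_n\Bigr)\,
  \Gamma_n(t)\,dt .
\end{equation}
The first equation in (\ref{eq:recursion}) then says that
$G_{n-1}=S_nG_n$ as Markov kernels. Hence
\begin{equation}\label{eq:factor}
  G_N=S_{N+1}S_{N+2}\cdots S_n\,G_n\qquad(0\le N<n).
\end{equation}

It remains to show that no delay survives in $G_n$ as $n\to\infty$. We
prove in the next section that, uniformly in $s$,
\begin{equation}\label{eq:tail}
  G_n\bigl(s,(s+\tau,\infty)\bigr)\le\exp\bigl(C\sqrt n-cn\tau\bigr).
\end{equation}
Granting this, $G_nw\to w$ uniformly for every bounded, uniformly
continuous $w$. By (\ref{eq:factor}) each $T_n$ is stochastically smaller
than $T$, so $T_\infty$ is finite. Letting $n\to\infty$ in
(\ref{eq:factor}) shows that $G_N(t,\cdot)$ is the law of $T_\infty$
given $T_N=t$. For $N=0$ this is (a); the statement on spike trains
follows because both sequences of spike times are Markov chains with the
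kernel $G_0$. For $N\ge1$ it turns (\ref{eq:tail}) into (\ref{eq:trunc}).

\textit{Comparison with an undriven neuron}.---As a reference we take the
LIF model with drift $-k(x-x_*)$, where $x_*=-b/k^2$, with threshold $a$
and constant reset $r_*=\min r$. Everything proved so far applies to it.
Its potential in (\ref{eq:FK}) is $V_*=\frac12k^2(x-x_*)^2-\frac12k$, and
by (\ref{eq:conf}) the difference $V_*-V$ is nondecreasing in $x$. Choose
$\theta\ge0$ such that $\tilde V=V_*-\theta$ satisfies $\tilde V\le V$ at
$x=a$ for all $t$. Then
\begin{equation}\label{eq:order}
  \tilde V-V\quad\text{is nonpositive and nondecreasing in }x\le a .
\end{equation}
Let $\Theta_n$ be the delay $t-s$ under the kernel (\ref{eq:Gn}) of the
reference model. We first show that
\begin{equation}\label{eq:compare}
  G_n\bigl(s,(s+\tau,\infty)\bigr)\le
  \E\bigl[e^{\theta\Theta_n};\ \Theta_n>\tau\bigr].
\end{equation}
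Monotonicity of this kind is familiar for non-intersecting
bridges~\cite{CH}. Because our top path is absorbed at a random time, we
derive it from the four functions theorem~\cite{four}. That theorem
concerns nonnegative functions on a finite product of Borel subsets of
$\mathbb R$ with a $\sigma$-finite product measure. It states that if
$f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then
$\int f_1\int f_2\le\int f_3\int f_4$. Here $\vee$ and $\wedge$ are the
coordinatewise maximum and minimum.

By right continuity we may assume that $\tau/P$ is a positive dyadic
number. Fix $t_2>s+\tau$ with $t_2-s$ a multiple of $P$. On the event
$T\le t_2$, the Karlin--McGregor formula lets us replace $U_n(Y(T),T)$ in
(\ref{eq:Gn}) by $U_n(Y(t_2),t_2)$, provided we require the $n$ lower
copies to stay ordered and below $a$ until $t_2$.

We approximate this ensemble on a time grid. Let $L$ be a positive
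multiple of $P$, and cover $[s-L,t_2+L]$ by a grid of spacing
$\delta=2^{-m}P$. A configuration consists of real positions
$y_1,\dots,y_n$ at all grid times, and a position
$y_{n+1}\in(-\infty,a]$ at the grid times in $[s,t_2]$. The value $a$
means that the top path has been absorbed. We use Lebesgue measure for
each coordinate, with an added unit atom at $a$ for the top path. For
$y_{n+1}(s)$ we use instead the counting measure on $\{r_*,r(s)\}$. The
weight $W$ of a configuration is the product of four types of factors.

(i) Each step of a lower path carries the heat kernel $p_\delta$. Each
step of the top path carries $Q(x,z)$. For $x,z<a$ we set
$Q(x,z)=p_\delta(x,z)$, $Q(x,a)=\int_a^\infty p_\delta(x,z')\,dz'$,
$Q(a,z)=0$ and $Q(a,a)=1$.

(ii) Each position $x<a$ at a grid time $t$ carries
$e^{-\delta V(x,t)}$. The absorbed state carries the factor $1$.

(iii) Indicators impose $y_{n+1}(s)=r(s)$, $y_{n+1}(t_2)=a$, and
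$y_1<\dots<y_n$. They also impose $y_n<r(t)$ up to time $s$,
$y_n<y_{n+1}$ from $s$ to $t_2$, and $y_n<a$ afterwards.

(iv) At the times $s-L$ and $t_2+L$, indicators confine all lower paths
to a bounded open interval $I\subset(-\infty,r_*)$.

Define $\tilde W$ in the same way from $\tilde V$, $r_*$ and a bounded
open interval $\tilde I$ that lies entirely below $I$. Then
\begin{equation}\label{eq:holley}
  W(x)\,\tilde W(y)\le W(x\vee y)\,\tilde W(x\wedge y),
\end{equation}
as we check factor by factor. For (i) we need
$Q(x,z)Q(x',z')\ge Q(x,z')Q(x',z)$ for $x<x'$ and $z<z'$, and the same for
$p_\delta$. This is elementary for $p_\delta$. It is trivial for $x'=a$,
and for $x'<a=z'$ it follows by integration. For (ii) we need
$\tilde V-V$, extended by zero to the absorbed state, to be
nondecreasing. This is (\ref{eq:order}). The constraints (iii) hold for
$x\vee y$ and $x\wedge y$ because maxima and minima preserve strict order
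and $r\ge r_*$. For (iv), $x\vee y=x$ and $x\wedge y=y$ at both end times.

The event $\mathcal D=\{y_{n+1}(s+\tau)<a\}$ is decreasing. By
(\ref{eq:holley}), the four functions theorem applies to
$W1_{\mathcal D}$, $\tilde W$, $W$, $\tilde W1_{\mathcal D}$, and gives
\begin{equation}\label{eq:ratio}
  \int_{\mathcal D}W\Big/\int W\ \le\
  \int_{\mathcal D}\tilde W\Big/\int\tilde W .
\end{equation}

We take three limits in (\ref{eq:ratio}). First let $\delta\to0$. Each
integral is a Wiener expectation of uniformly bounded functionals, with
the top path stopped at the first grid time at which it is at or above
$a$. Almost surely, Brownian paths that meet each other or a smooth curve
cross immediately, and they do not meet at any of the fixed end times of
the constraints. So the grid constraints and the stopping time converge
almost surely to their continuous versions. Dominated convergence gives
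the Wiener integrals with the weights $\exp(-\int V)$ and
$\exp(-\int\tilde V)$.

Next let $L\to\infty$. After normalization, the parts of the lower paths
before $s$ and after $t_2$ converge in $L^2$ to positive multiples of
$R_n(y,s)e^{-\sum\Phi(y_i,s)}$ and $U_n(y,t_2)e^{\sum\Phi(y_i,t_2)}$, by
the convergence recorded after (\ref{eq:dets}). The part between $s$ and
$t_2$ is a bounded bilinear form in these two functions, since its kernel
is dominated by a multiple of $\det K^a_{s,t_2}$. As $\Phi(a,t)=0$, the
weight of the top path is a constant multiple of its Girsanov density.
The left side of (\ref{eq:ratio}) therefore tends to
$G_n(s,(s+\tau,t_2])/G_n(s,(s,t_2])$. On the right side the shift by
$\theta$ gives a constant factor for the lower paths and the factor
$e^{\theta(T-s)}$ for the top path. That side tends to
\[
  \E\bigl[e^{\theta\Theta_n};\ \tau<\Theta_n\le t_2-s\bigr]\Big/
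  \E\bigl[e^{\theta\Theta_n};\ \Theta_n\le t_2-s\bigr].
\]
Finally let $t_2\to\infty$. The limit of the last denominator is at least
one, and (\ref{eq:compare}) follows.

We now compute the law of $\Theta_n$. Let $\lambda_j<\lambda_j'$ be the
$j$th Dirichlet eigenvalues of $-\frac12\partial_x^2+V_*$ on
$(-\infty,a)$ and $(-\infty,r_*)$. Comparison with the oscillator on the
whole line gives $\lambda_j\ge k(j-1)$. Translate the smaller half-line
by $d=a-r_*$ and use
$(x-d)^2\le(1+\epsilon)x^2+(1+1/\epsilon)d^2$. The min-max principle then
gives
\[
  \lambda_j'+k/2\le(1+\epsilon)(\lambda_j+k/2)+(1+1/\epsilon)\,k^2d^2/2 .
\]
With $\epsilon=\lambda_j^{-1/2}$ we find
$\lambda_j'-\lambda_j\le C\lambda_j^{1/2}$, and hence
\begin{equation}\label{eq:gap}
  0<1/\lambda_j-1/\lambda_j'\le Cj^{-3/2}.
\end{equation}

The passage time $\Theta_0$ of the reference model obeys Kent's product
formula~\cite{Kent},
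\begin{equation}\label{eq:kent}
  \E\,e^{-z\Theta_0}=\prod_{j\ge1}\frac{1+z/\lambda_j'}{1+z/\lambda_j}.
\end{equation}
We recall the reason in the present case. The left side is a constant
times a ratio of parabolic cylinder functions of index $-z/k$. These are
entire functions of $z$ of order one, with simple zeros at the
$-\lambda_j'$ and $-\lambda_j$, respectively~\cite{OU}. Hadamard's theorem
and (\ref{eq:gap}) give (\ref{eq:kent}) up to a factor $e^{\gamma z}$. As
$z\to+\infty$ the logarithm of the product is $o(z)$, by (\ref{eq:gap}).
So is the logarithm of the left side, because $\Theta_0$ can be
arbitrarily small. Thus $\gamma=0$.

Without driving the modes depend exponentially on time, so
(\ref{eq:logder}) gives $\kappa_j=\lambda_j$ and
$q_j=\lambda_j/\lambda_j'$. The Laplace transform of the delay in stage
$j$ is then the $j$th factor of (\ref{eq:kent}). By (\ref{eq:factor}),
$\Theta_n$ has the law of a sum of independent delays corresponding to
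the factors with $j>n$. For $\zeta=kn/2\le\lambda_{n+1}/2$ we obtain
\begin{equation}
  \ln\E\,e^{\zeta\Theta_n}
  =\sum_{j>n}\ln\frac{1-\zeta/\lambda_j'}{1-\zeta/\lambda_j}
  \le2\zeta\sum_{j>n}\Bigl(\frac1{\lambda_j}-\frac1{\lambda_j'}\Bigr)
  \le C\sqrt n .
\end{equation}
If $kn\ge4\theta$, the right side of (\ref{eq:compare}) is therefore at
most $\exp(C\sqrt n-kn\tau/4)$. For the finitely many smaller $n$,
(\ref{eq:factor}) adds finitely many waiting times with rates bounded
below, which only changes $c$ and $C$. This proves (\ref{eq:tail}), and
with it (a) and (\ref{eq:trunc}).

\textit{Interspike intervals}.---The spike times modulo $P$ form a Markov
chain on a circle~\cite{PG}. The density $g(t|s)$ is continuous and, by
Hopf's lemma, positive for $t>s$. So the chain satisfies Doeblin's
condition and has a unique stationary law $\pi$. The stationary
interspike interval density is $h(\tau)=\int g(s+\tau|s)\,\pi(ds)$, and by
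(a) the cascade reproduces it exactly.

Let $\pi_N$ be a stationary law of the truncated kernel
$G^{(N)}=S_1\cdots S_N$ on the circle; one exists because this kernel
preserves continuity. Integrating (\ref{eq:trunc}) gives
$\E(T_\infty-T_N)=O(N^{-1/2})$. Therefore
\begin{equation}\label{eq:lip}
  \sup_s\bigl|G^{(N)}v(s)-G_0v(s)\bigr|\le
  CN^{-1/2}\operatorname{Lip}(v).
\end{equation}
Take $w$ with $|w|\le1$ and $\operatorname{Lip}(w)\le1$. Put
$m(s)=\E\,w(T-s)$ and $m_N(s)=\E\,w(T_N-s)$. Interior estimates for the
backward equation near the curve $r$ give
$\operatorname{Lip}(G_0v)\le C\sup|v|$, and hence
$\operatorname{Lip}(m)\le C+1$. By Doeblin's condition,
$\chi=\sum_{l\ge0}G_0^{\,l}\bigl(m-\pi(m)\bigr)$ is periodic and bounded
uniformly in $w$. It satisfies $\chi=m-\pi(m)+G_0\chi$, so its Lipschitz
constant is bounded uniformly in $w$ as well. Stationarity of $\pi_N$
gives
\begin{equation}
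  \pi_N(m_N)-\pi(m)=\pi_N(m_N-m)+\pi_N\bigl(G^{(N)}\chi-G_0\chi\bigr).
\end{equation}
Both terms are $O(N^{-1/2})$ by (\ref{eq:lip}). This completes (c).

\textit{Slow driving}.---In the setting of (d), extend the kernels
$K^\ell$ by zero to the whole line, and divide the period into steps of
length $P/\lfloor P\rfloor\to1$. By dominated convergence in the Wiener
integral, the kernel of a step starting at $t$ differs from the frozen
kernel for unit time by $o(1)$ in Hilbert--Schmidt norm, uniformly in
$t$. The $n$th exterior power of the frozen kernel is self-adjoint, and
its spectral gap is bounded below uniformly in the phase $t/P$. Its
leading eigenvector $\Omega(t)$ changes by $o(1)$ in one step.

Suppose the tangent of the angle between a vector and $\Omega$ is
$\eta\le1$. One step, forward or backward, then replaces $\eta$ by at
most $\beta\eta+o(1)$, with a fixed $\beta<1$. Start from $\Omega(t)$ and
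iterate over many periods. The direction converges to that of the
leading Floquet eigenvector, whose angle with $\Omega(t)$ is thus $o(1)$.

Hence, for every $n$, the spans of $u_1,\dots,u_n$ and of
$\rho_1,\dots,\rho_n$ approach the spans of the first $n$ frozen
eigenfunctions. After triangular changes of basis the modes approach
those eigenfunctions in norm. One more step and parabolic regularity give
convergence locally in $C^1$, up to the boundary. The expressions
(\ref{eq:rates}) are invariant under triangular changes of basis, and
their frozen denominators are positive. So they approach the values
$\lambda^a_n(t)$ and $\lambda^a_n(t)/\lambda^r_n(t)$ which
(\ref{eq:logder}) gives for the frozen model. This proves (d).

Part (d) identifies the approximations contained in (\ref{eq:onestate}).
The rate used in Ref.~\cite{STH} is a Rayleigh quotient for
$\lambda_1^a(t)$, which is the slow limit of $\kappa_1(t)$. The reset
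there is the instantaneous minimum of the potential, for which
$\lambda_1^r=\lambda$. Hence $q_1$ approaches $\lambda_1^a/\lambda$, which
is small for a high barrier. Equation (\ref{eq:onestate}) results from
keeping only the first stage, neglecting $q_1$, and estimating $\kappa_1$
in the slow limit.

\textit{Conclusions}.---For smooth periodic integrate-and-fire models
that satisfy (\ref{eq:conf}), a discrete Markov description with positive
time-dependent rates is exact at every noise strength, amplitude and
frequency. A separation of time scales matters only for how many states
one needs to keep. Since the period is arbitrary, the theorem also covers
the leaky, quadratic and exponential models with any smooth stimulus on a
finite observation window: one extends the stimulus periodically, which
does not affect the spikes inside the window.

The exact cascade has infinitely many states, and the Floquet modes in
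(\ref{eq:rates}) must in general be computed numerically. The rates at a
given time depend on the stimulus over the whole period, so the cascade
reproduces the law of the spikes but is not a causal filter of the input.
We have not shown that the constants in (c) are uniform in $D$ or $P$, or
that truncation gives the best model with $N$ states. Finally, the
positivity argument uses the ordering of paths on a line. Whether a
similar description exists for models with several variables remains
open.

\end{document}
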